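# Noise thresholds for LLE with low-dimensional neighborhood representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Ritov (2008) proposed computing the weights of locally linear embedding (LLE) from a low-dimensional representation of each neighborhood, and bounded the change in one weight vector when its neighborhood is perturbed. We replace their bound by the exact worst case. Our main result then extends robustness from the weights to the embedding itself, with the neighbors selected from the noisy data. For a sample from a closed manifold, with neighborhoods of radius of order $r$ that contain enough points, moving every point arbitrarily by $o(r^{4/3})$ has a vanishing effect on the output. The exponent $4/3$ is optimal. For isotropic noise in very high dimension, the output can change once the noise vectors have length comparable to $r$, and we identify the new limit. Centering each neighborhood at its mean removes this effect.

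## 1 Introduction

Locally linear embedding (Roweis and Saul, 2000) writes each data point as a weighted combination of its neighbors, and seeks low-dimensional points that satisfy the same relations. Goldberg and Ritov (2008) observed that the weights are unstable. They proposed to replace each neighborhood by its best rank-$d$ approximation before computing them, where $d$ is the dimension of the underlying manifold. We call their algorithm LDR-LLE. Their Theorem 5.1 states that its weights change little when a fixed neighborhood is slightly perturbed.

That theorem does not determine how much noise the *output* tolerates. Noise changes which points are neighbors. Moreover, if neighborhoods have radius of order $r$, the output is determined by singular values of $I-W$ of order $r^2$, where $W$ is the weight matrix. Displacements of size $\delta$ can change the weights by a relative amount $\delta/r$. A matrix perturbation argument therefore needs $\delta=o(r^3)$, even with the best possible bound on the weights.

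We prove three kinds of results.

1. We find that best possible bound on the weights.
2. We show that the output is stable under arbitrary displacements of size $o(r^{4/3})$. Displacements of size $cr^{4/3}$ can change it, however small $c>0$ is.
3. For isotropic noise in very high dimension, we show that the critical length of the noise vectors is $r$. A centered variant of the algorithm tolerates much longer noise vectors.

The results on the output are asymptotic, and they concern manifolds without boundary.

The closest earlier work on LLE treats noiseless data. Wu and Wu (2018) found the pointwise limit of regularized LLE. Malik et al. (2019) showed that the pointwise limit of LDR-LLE is the Laplace–Beltrami operator; see also Ting and Jordan (2018). Lyons (2025) studied the spectrum of a limiting operator on the interval and the disc.

Stability of eigenvectors under noise has been studied for graph Laplacians, for example by Ageev and Aizenbud (2026) for bounded noise and by El Karoui and Wu (2016) for high-dimensional noise. From the latter we take the observation that such noise adds nearly a constant to all squared distances. Graph Laplacians have a symmetric form. LDR-LLE has none, and noise can give it a drift, which is the source of both our thresholds.

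A single weight vector is a truncated total least squares solution. Fierro and Bunch (1996) bounded perturbations of such solutions through subspace angles, and Gratton et al. (2013) computed their first-order condition number. Our bound on the weights combines the angle approach with an inequality of the $\sin2\theta$ type (Davis and Kahan, 1970). Our other proofs use an interpolation of the kind in Burago et al. (2014), and correctors from homogenization theory (Bensoussan et al., 1978; Kipnis and Varadhan, 1986).

Section 2 recalls the algorithm, Section 3 sets up the noise model, and Section 4 defines the centered variant. The theorems are in Section 5 and the examples of sharpness in Section 6. All proofs are in the Appendix.

## 2 Description of LDR-LLE

Given $x_1,\dots,x_N\in\mathbb R^D$, let $\mathcal N_i$ index the $K$ nearest neighbors of $x_i$, with ties broken arbitrarily. We assume $K,D>d$. Let $X_i$ be the $K\times D$ matrix with rows $x_j-x_i$, $j\in\mathcal N_i$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its singular values.

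Let $P$ project onto the first $d$ left singular vectors of $X_i$, and put $Q=I-P$ and $e=\mathbf 1/\sqrt K$. The weight vector is
$$
w_i=\frac{Q\mathbf 1}{\mathbf 1'Q\mathbf 1}. \tag{1}
$$
It is well defined when $\lambda_d>\lambda_{d+1}$ and $Qe\ne0$. These vectors, padded with zeros, form the rows of $W$.

The $\ell$-dimensional output is the $N\times\ell$ matrix $Y$ that minimizes $\|(I-W)Y\|_F$ subject to $Y'\mathbf 1=0$ and $Y'Y=NI$. Its columns can be taken to be the lowest eigenvectors of $(I-W)'(I-W)$ orthogonal to $\mathbf 1$. We compare outputs by
$$
\operatorname{dist}(Y,\widetilde Y)=\min_{O\text{ orthogonal}}N^{-1/2}\|Y-\widetilde YO\|_F .
$$

## 3 Bounded noise and high-dimensional noise

Suppose the clean points lie in a fixed subspace $\mathbb R^{D_0}\subset\mathbb R^D$, where $D$ may grow with $N$. Write the observed points as
$$
\tilde x_i=x_i+\xi_i+\zeta_i,\qquad \xi_i\in\mathbb R^{D_0},\quad \zeta_i\perp\mathbb R^{D_0}.
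$$
We say that the noise has *type* $(\delta,s)$ if
$$
\|\xi_i\|\le\delta,\qquad \big|\langle\zeta_i,\zeta_j\rangle-s^21_{\{i=j\}}\big|\le\delta^2\qquad\text{for all }i,j. \tag{2}
$$
The noise may depend on the sample in any way.

Every perturbation with $\max_i\|\tilde x_i-x_i\|\le\delta$ has type $(\delta,0)$. By Bernstein's inequality and a union bound, independent $N(0,\sigma^2I_D)$ noise has type $(\delta,s)$ with probability at least $1-N^{-2}$, where
$$
s^2=\sigma^2(D-D_0),\qquad \delta^2=C\sigma^2\big(\sqrt{D\log N}+\log N\big). \tag{3}
$$
In high dimension, $s$ is much larger than $\delta$.

All rows of the noisy neighborhood matrix contain the same vector $-\zeta_i$. The parameter $s$ therefore adds $s^2(I+\mathbf 1\mathbf 1')$ to $X_iX_i'$. The multiple of the identity does not move eigenvectors, but the term $s^2\mathbf 1\mathbf 1'$ does.

## 4 Centered neighborhood representation

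To remove that term, we fit the $d$-dimensional plane through the mean of the $K+1$ points, as is done in local tangent space alignment (Zhang and Zha, 2004).

> **Algorithm: centered LDR-LLE**
>
> 1. Find the $K$ nearest neighbors of each point.
> 2. Let the columns of $V_i$ be the first $d$ principal directions of the point and its neighbors, about their mean. Let $w_i$ be the vector of least norm with $w_i'X_iV_i=0$ and $w_i'\mathbf 1=1$.
> 3. Compute the output from $W$ as in Section 2.

Put $S=I-(1-(K+1)^{-1/2})ee'$, so that $S^2=(I+\mathbf 1\mathbf 1')^{-1}$.

**Lemma 4.1.** *Suppose the $d$-th singular value of $SX_i$ exceeds the next one. Let $Q^c$ project onto the orthogonal complement of its first $d$ left singular vectors, and suppose $Q^ce\neq0$. With $u=Q^ce/e'Q^ce$, the centered weight vector is*
$$
w_i=\sqrt{1+1/K}\;Su=\mathbf 1/K+\sqrt{1+1/K}\,(u-e). \tag{4}
$$

Thus centering turns $s^2(I+\mathbf 1\mathbf 1')$ into $s^2I$, without knowledge of $s$.

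## 5 Theoretical results

We begin with one neighborhood. Put $\alpha=e'Pe=\sin^2\varphi$, with $0\le\varphi<\pi/2$.

**Theorem 5.1.** *Let $0\le\varepsilon<(\lambda_d-\lambda_{d+1})/\sqrt2$, and define $\theta\in[0,\pi/4)$ by*
$$
\sin2\theta=\frac{2\varepsilon\sqrt{\lambda_d^2+\lambda_{d+1}^2-\varepsilon^2}}{\lambda_d^2-\lambda_{d+1}^2}.
$$
*Assume $\varphi+\theta<\pi/2$. If $\|\widetilde X_i-X_i\|_F\le\varepsilon$, then the weight vector (1) of $\widetilde X_i$ is well defined and*
$$
\|\tilde w_i-w_i\|\le\frac{\tan(\varphi+\theta)-\tan\varphi}{\sqrt K}.
$$
*For every such choice of singular values, $\alpha$ and $\varepsilon$, equality holds for some $X_i$ and $\widetilde X_i$.*

Goldberg and Ritov's bound is $20\varepsilon/(\lambda_d^2(1-\alpha))$. Their assumptions include $\lambda_1<1$, $\lambda_{d+1}<\lambda_d/72$ and $\varepsilon<\lambda_d^2(1-\alpha)/72$. Under these, $\sin\theta\le1.001\,\varepsilon/\lambda_d$ and $\cos(\varphi+\theta)\ge0.985\cos\varphi$. Theorem 5.1 then gives $1.02\,\varepsilon/(\sqrt K\lambda_d(1-\alpha))$, which is smaller by a factor of more than $19\sqrt K/\lambda_d$.

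For the results on the output we make two assumptions.

**(A1)** $\mathcal M\subset\mathbb R^{D_0}$ is a smooth, compact, connected $d$-dimensional manifold without boundary. The points $x_1,x_2,\dots$ are independent with law $\mu$, which has a smooth positive density $p$ on $\mathcal M$.

**(A2)** As $N\to\infty$, both $r=(K/N)^{1/d}$ and $\omega=(\log N/K)^{1/2}$ tend to zero.

Let $c_d$ be the volume of the unit ball in $\mathbb R^d$, and put
$$
\rho=(c_dp)^{-1/d},\qquad a=\rho^2/(d+2).
$$
The neighborhood of $x$ has radius about $r\rho(x)$.

For a smooth vector field $V$ on $\mathcal M$, let
$$
L_Vf=\tfrac a2\Delta f+V\cdot\nabla f .
$$
The elliptic operator $L_V^*L_V$ on $L^2(\mu)$ has smooth eigenfunctions and eigenvalues $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$.

On $\mathbb R^N$ we use the inner product $\langle u,v\rangle_N=N^{-1}u'v$. We say that an algorithm *has limit* $L_V$ if its weights are well defined for large $N$ and the following hold for every $k$.

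- The lowest $k+1$ eigenvalues of $r^{-4}(I-W)'(I-W)$ converge to $\gamma_0,\dots,\gamma_k$.
- Let $u_0,\dots,u_k$ be corresponding orthonormal eigenvectors. Every subsequence has a further subsequence along which $\|u_j-(f_j(x_i))_i\|_N\to0$, where the $f_j$ are orthonormal eigenfunctions of $L_V^*L_V$ with eigenvalues $\gamma_j$.

**Theorem 5.2.** *Assume (A1) and (A2). Almost surely, the following holds for every sequence of noises of type $(\delta,s)$ with*
$$
\delta=o(r^{4/3}),\qquad \omega\delta^2=o(r^3). \tag{5}
$$
*If $s=0$, LDR-LLE applied to the noisy points has limit $L_0$. Centered LDR-LLE has limit $L_0$ with no condition on $s$. In both cases, whenever the eigenvalues of $L_0^*L_0$ satisfy $\gamma_\ell<\gamma_{\ell+1}$,*
$$
\operatorname{dist}(Y,\widetilde Y)\to0,
$$
*where $\widetilde Y$ is the $\ell$-dimensional output for the noisy points and $Y$ is that of LDR-LLE for the clean points.*

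The second condition in (5) follows from the first when $K\ge N^{2/(3d+2)}\log N$. For every $K$ allowed by (A2), both hold when $\delta=O(r^{3/2})$.

Informally, the exponent arises as follows. Noise tilts the fitted plane by $\delta/r$ and moves points off it by $\delta$. This causes a tangential reconstruction error $\delta^2/r$, which may be far larger than the signal $r^2$. An antisymmetry makes these errors cancel on average, up to the relative irregularity $\delta/r$ of the perturbed sample. What remains is $\delta^3/r^2$, and this equals $r^2$ at $\delta=r^{4/3}$.

The next theorem describes the effect of $s$ on the uncentered algorithm.

**Theorem 5.3.** *Assume (A1), (A2) and $\omega=o(r)$. Almost surely, for every sequence of noises of type $(\delta,s)$ with $\delta=o(r^2)$ and $s^2/r^2\to\kappa<\min a$, LDR-LLE has limit $L_V$, where*
$$
V=-\frac{a\kappa}{a-\kappa}\,\nabla\log p .
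$$

In this regime the output is stable for $s=o(r)$, and a drift appears when $s$ is of order $r$. For Gaussian noise, this happens at $\sigma\asymp rD^{-1/2}$. By (3) and Theorem 5.2, the centered algorithm remains stable for $\sigma=o(r^{4/3}(D\log N)^{-1/4})$, provided $D\ge\log N$ and $K\ge N^{2/(3d+2)}\log N$. This allows the length of the noise vectors to tend to infinity.

## 6 Examples

Both thresholds are attained on the unit circle. Take $N=n^4$ and $K=n^3$, so that $r=1/n$, and let $\ell=2$. In both examples the clean eigenvalues satisfy $\gamma_2<\gamma_3$, and $Y,\widetilde Y$ are the outputs of LDR-LLE.

**Theorem 6.1.**

*(a) Let $\mu$ be uniform and let $c>0$. Almost surely there are points $\tilde x_i\in\mathbb R^3$ with $\|\tilde x_i-x_i\|\le cr^{4/3}$ and $\liminf\operatorname{dist}(Y,\widetilde Y)>0$.*

*(b) Let $0<\kappa<\pi^2/3$. There is a smooth positive density such that Gaussian noise with $D=N^2$ and $\sigma^2D=\kappa r^2$ gives $\liminf\operatorname{dist}(Y,\widetilde Y)>0$ almost surely.*

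On the data of part (b), the centered algorithm recovers the clean output by Theorem 5.2.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.1

The scatter matrix of the $K+1$ points is
$$
X_i'X_i-(K+1)^{-1}X_i'\mathbf 1\mathbf 1'X_i=X_i'S^2X_i .
$$
Hence $V_i$ consists of the first $d$ right singular vectors of $SX_i$. Substitute $w=\sqrt{1+1/K}\,Su$. The constraints become $Q^cu=u$ and $e'u=1$. Under them the second equality in (4) holds, and $\|w\|^2=1/K+(1+1/K)(\|u\|^2-1)$. This is least at $u=Q^ce/e'Q^ce$. ∎

### A.2 Proof of Theorem 5.1

We drop the index $i$. Mirsky's inequality $\sum_j(\tilde\lambda_j-\lambda_j)^2\le\varepsilon^2$ gives $\tilde\lambda_d>\tilde\lambda_{d+1}$. Write $\|P-\widetilde P\|=\sin\vartheta$. We first show $\vartheta\le\theta$, and may assume $\vartheta>0$.

The principal vectors of the two subspaces give unit vectors $u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ such that
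$$
\tilde u=u\cos\vartheta+v\sin\vartheta\in\operatorname{ran}\widetilde P,\qquad
\tilde v=-u\sin\vartheta+v\cos\vartheta\in\operatorname{ran}\widetilde Q .
$$
Then $X'u\perp X'v$ and $\widetilde X'\tilde u\perp\widetilde X'\tilde v$. Put $A=\|X'u\|\ge\lambda_d$ and $B=\|X'v\|\le\lambda_{d+1}$. Since $A-B>\sqrt2\varepsilon$,
$$
0<\|\widetilde X'u\|^2-\|\widetilde X'v\|^2=\cos2\vartheta\,\big(\|\widetilde X'\tilde u\|^2-\|\widetilde X'\tilde v\|^2\big),
$$
so $\vartheta<\pi/4$.

Put $t=\sin2\vartheta$ and $q_\pm=(\tilde u\mp\tilde v)/\sqrt2$. These vectors are orthonormal, and $\|\widetilde X'q_+\|=\|\widetilde X'q_-\|$. The numbers $l_\pm=\|X'q_\pm\|$ therefore satisfy
$$
l_+-l_-\le\sqrt2\varepsilon,\qquad 2l_\pm^2=(1\pm t)A^2+(1\mp t)B^2 .
$$
Since $1\le l_+/l_-\le(1+t)/(1-t)$, differentiation shows that $l_+-l_-$ increases with $A$ and decreases with $B$. We may thus replace $A,B$ by $\lambda_d,\lambda_{d+1}$. Squaring twice gives
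$$
t^2(\lambda_d^2-\lambda_{d+1}^2)^2\le4\varepsilon^2(\lambda_d^2+\lambda_{d+1}^2-\varepsilon^2),
$$
which is $\vartheta\le\theta$.

The triangle inequality for angles gives $\|\widetilde Qe\|\ge\cos(\varphi+\theta)>0$. Expanding the square of the left side below shows that
$$
\sqrt K\,\|\tilde w-w\|=\frac{\|(\widetilde Q-Q)e\|}{\|Qe\|\,\|\widetilde Qe\|}
\le\frac{\sin\theta}{\cos\varphi\cos(\varphi+\theta)}=\tan(\varphi+\theta)-\tan\varphi .
$$

For equality, choose $X$ whose $d$-th and $(d+1)$-th left singular vectors $u,v$ satisfy $e=u\sin\varphi+v\cos\varphi$. Define $q_\pm$ with $\vartheta=\theta$. Obtain $\widetilde X$ by rescaling the two rows $q_\pm'X$ to length $(l_++l_-)/2$. This perturbation has norm $(l_+-l_-)/\sqrt2=\varepsilon$.

It changes only one $2\times2$ block of the SVD, whose left singular vectors become $\tilde u,\tilde v$. By the angle bound just proved, $\operatorname{ran}\widetilde P$ is obtained from $\operatorname{ran}P$ by replacing $u$ with $\tilde u$. Hence $\|(\widetilde Q-Q)e\|=\sin\theta$ and $\|\widetilde Qe\|=\cos(\varphi+\theta)$. ∎

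### A.3 Noisy neighborhoods and their weights

From now on we assume (A1), (A2) and $\delta=O(r^{4/3})$, and $N$ is large. The sets $\mathcal N_i$ and the matrix $W$ are computed from the noisy points. All estimates are uniform in the indices and in $D$. Put
$$
\eta=r+\delta/r+\omega\to0,\qquad \varepsilon_0=\delta^2/r^2+r^2+\delta=O(\eta^2).
$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed VC dimension, with probability at least $1-N^{-2}$, every set $A$ in the class satisfies
$$
\big|\#\{i:x_i\in A\}-N\mu(A)\big|\le C\big(\sqrt{N\mu(A)\log N}+\log N\big).
$$
Take the subsets of $\mathbb R^{D_0}$ defined by at most three polynomial inequalities of degree at most two. Almost surely the bound holds for all large $N$. Everything below is deterministic on this event.

Let $A$ be an intersection or a difference of two balls of radius $O(r)$. Let $g$ be a polynomial of degree at most two that is $O(1)$ on $A$. Integrating over the level sets of $g$ gives
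$$
K^{-1}\sum_{x_i\in A}g(x_i)=r^{-d}\int_Ag\,d\mu+O(\omega). \tag{6}
$$

Let $z_i$ be the point of $\mathcal M$ nearest to $x_i+\xi_i$, and let $\nu_i=x_i+\xi_i-z_i$. Then $\|\nu_i\|\le\delta$ and $\|z_i-x_i\|\le2\delta$. Since $\nu_i$ is normal to $\mathcal M$ at $z_i$,
$$
|\langle z_j-z_i,\nu_i\rangle|\le C\delta\|z_j-z_i\|^2. \tag{7}
$$
For $j\in\mathcal N_i$, let $t_{ij}$ be the projection of $(z_j-z_i)/r$ onto the tangent space at $z_i$. Then $t_{ij}=(x_j-x_i)/r+O(\eta)$. Put $m_i=K^{-1}\sum_{j\in\mathcal N_i}t_{ij}$.

**Lemma A.1.**

*(a) There is $R_i=r(\rho(x_i)+O(\eta))$ such that $\mathcal N_i$ contains every $j\ne i$ with $\|x_j-x_i\|<R_i-C\delta$, and no $j$ with $\|x_j-x_i\|>R_i$.*

*(b) Each of $\mathcal N_i$ and $\{j:i\in\mathcal N_j\}$ differs from $\{j:\|x_j-x_i\|\le r\rho(x_i)\}$ in $O(\eta K)$ elements.*

*(c) $m_i=O(\eta)$, and $K^{-1}\sum_jt_{ij}t_{ij}'=a(z_i)I+O(\eta)$ on the tangent space.*

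*(d) For all $j,k$, we have $\sum_{i:\,j,k\in\mathcal N_i}(t_{ij}+t_{ik})=O(\eta K)$.*

*Proof.* By (2) and (7), for $i\ne j$,
$$
\|\tilde x_i-\tilde x_j\|^2-2s^2=(1+O(\delta))\|z_i-z_j\|^2+O(\delta^2).
$$
The square root of the positive part is $\|x_i-x_j\|+O(\delta)$. This gives the inclusions in (a), with $R_i=\max_{j\in\mathcal N_i}\|x_j-x_i\|$.

Within distance $O(r)$ of a point, projection onto its tangent space changes distances and volumes by a factor $1+O(r^2)$, and $p$ varies by $O(r)$. By (6), for bounded $u$ the ball of radius $ur$ about $x\in\mathcal M$ contains $K\big((u/\rho(x))^d+O(r+\omega)\big)$ sample points. This determines $R_i$. It also gives (b), since $\rho$ is Lipschitz. Part (c) follows from (b), (6) and the moments of a Euclidean ball.

In (d) we may assume $\|x_j-x_k\|=O(r)$. Up to $O(\eta K)$ terms, the sum runs over the sample points in the intersection of the balls of radius $r\rho(x_j)$ about $x_j$ and $x_k$. The summand is $(x_j+x_k-2x_i)/r+O(\eta)$. Apply (6) and pass to the tangent space, at a further cost $O(rK)$. There, the intersection of two equal balls is symmetric about the midpoint of their centers, and the integrand is odd about that point. The integral vanishes. ∎

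Put $\Gamma_{jk}=\langle\nu_j,\nu_k\rangle+\langle\zeta_j,\zeta_k\rangle-s^21_{\{j=k\}}$. This array is symmetric and bounded by $2\delta^2$.

Fix $i$, write $a=a(z_i)$, and let $Z$ be the $K\times d$ matrix with rows $t_{ij}'/\sqrt K$ in an orthonormal tangent basis. The normal part of $z_j-z_i$ is $O(r^2)$. Expanding inner products and using (7), we get
$$
\frac{\widetilde X_i\widetilde X_i'}{Kr^2}=ZZ'+\frac{s^2}{Kr^2}(I+\mathbf 1\mathbf 1')+E,
\qquad
KE_{jk}=\frac{\Gamma_{jk}-\Gamma_{ij}-\Gamma_{ik}+\Gamma_{ii}}{r^2}+O(r^2+\delta). \tag{8}
$$
The entries of $E$ are $O(\varepsilon_0/K)$, so $\|E\|=O(\varepsilon_0)$. Define the *drift* at $i$ by
$$
b_i=r^{-1}\sum_jw_{ij}t_{ij}.
$$
With $v=\sqrt K\,w_i$, we have $rb_i=Z'v$.

**Lemma A.2.** *In each of the following cases the weights are well defined and $Kw_{ij}=1+O(\eta)$ for $j\in\mathcal N_i$.*

*(a) For LDR-LLE with $\kappa_N=s^2/r^2$ and $\limsup\kappa_N<\min a$,*
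$$
rb_i=-\frac{\kappa_N}{a-\kappa_N}m_i+O(\eta\|m_i\|+\varepsilon_0).
$$

*(b) For LDR-LLE with $s=0$,*
$$
Kw_{ij}=1-t_{ij}'m_i/a+O(\eta^2),\qquad rb_i=-(Z'Z)^{-1}Z'Ev+O(\varepsilon_0^2).
$$

*(c) For LDR-LLE with $s=0$, and for centered LDR-LLE with any $s$,*
$$
rb_i=-a^{-1}Z'Ee+O(\eta\varepsilon_0).
$$

*Proof.* Drop the multiple of the identity in (8), leaving $ZZ'+\kappa_Nee'+E$. We have $Z'Z=aI+O(\eta)$ and $Z'e=m_i=O(\eta)$. So the top $d$ eigenvalues form a diagonal matrix $\Lambda=aI+O(\eta)$, and the others are at most $\kappa_N+O(\eta)$.

Let $U$ contain the top $d$ eigenvectors, and put $H=Z'U$ and $y=U'e$. Then
$$
\Lambda U'=H'Z'+\kappa_Nye'+U'E. \tag{9}
$$
Multiplying (9) by $e$, and then by $U$, gives
$$
(\Lambda-\kappa_NI)y=H'm_i+U'Ee,\qquad y=O(\eta),\qquad H'H=aI+O(\eta). \tag{10}
$$
Equation (9) also shows that the rows of $U$ are $O(K^{-1/2})$. Since $v=(e-Uy)/(1-\|y\|^2)$, we obtain $Kw_{ij}=1+O(\eta)$. Multiplying (9) by $v$ gives
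$$
0=H'Z'v+\kappa_Ny+U'Ev. \tag{11}
$$
Together with (10), this proves (a).

Let $s=0$. By (9) and (10), the $j$-th row of $\sqrt KU$ is $t_{ij}'H/a+O(\eta)$, and $y=H'm_i/a+O(\eta^2)$. This gives the first formula in (b). Multiplying (9) by $Z$ gives $\Lambda H'=H'Z'Z+O(\varepsilon_0)$. Using (9) again,
$$
(H')^{-1}U'=(Z'Z)^{-1}Z'+O(\varepsilon_0).
$$
Now (11) yields
$$
Z'v=-(Z'Z)^{-1}Z'Ev+O(\varepsilon_0\|Ev\|). \tag{12}
$$
This proves (b). It also proves (c) for LDR-LLE, because $v=e+O(\eta)$.

For the centered algorithm, multiply (8) by $S$ on both sides. The term in $s$ becomes a multiple of the identity. The argument for $s=0$ therefore applies to $SZ$ and $SES$, which satisfy the same bounds as $Z$ and $E$, with the vector $u$ of Lemma 4.1 in place of $v$.

Since $Se=e/\sqrt{K+1}$, equation (10) now gives $y=O(\eta/\sqrt K)$. The entries of $u-e$ are thus $O(\eta/K)$, and (4) gives $Kw_{ij}=1+O(\eta)$. Finally, $v=\sqrt{K+1}\,Su$, so (12) becomes
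$$
Z'v=-(Z'S^2Z)^{-1}Z'S^2Ev+O(\varepsilon_0^2).
$$
As $S^2Z=Z+O(\eta)$, part (c) follows. ∎

### A.4 A criterion for convergence

In this subsection $W$ is any of the matrices in Lemma A.2. Put $A=(W-I)/r^2$. For smooth $f$, let $f_z=(f(z_i))_i$ and
$$
[f]_k=\sum_{l=0}^dr^l\|f\|_{H^{k+l}} .
$$
Let $\mathcal B_i$ be the geodesic ball about $z_i$ of radius $(2+2\max\rho)r$, and put $f^*_{k,i}=\max_{l\le k}\sup_{\mathcal B_i}|\nabla^lf|$.

The Sobolev inequality at scale $r$ states that, for a smooth function or tensor field $g$,
$$
\sup_{\mathcal B_i}|g|^2\le Cr^{-d}\sum_{l\le d}r^{2l}\int_{2\mathcal B_i}|\nabla^lg|^2. \tag{13}
$$
Each point of $\mathcal M$ lies in $O(K)$ of the doubled balls. Hence $\|f_k^*\|_N\le C[f]_k$.

Normal coordinates and tangent projections agree up to $O(r^3)$. Taylor's formula and Lemmas A.1 and A.2 therefore give
$$
(Af_z)_i=L_0f(z_i)+b_i\cdot\nabla f(z_i)+O(\eta f^*_{2,i}+rf^*_{3,i}). \tag{14}
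$$

We also have the quadrature estimate
$$
\Big|\langle f_z,g_z\rangle_N-\int fg\,d\mu\Big|\le C\big(\eta[f]_0[g]_0+r[f]_1[g]_0+r[f]_0[g]_1\big). \tag{15}
$$
To see this, replace $fg(z_i)$ by $(c_dr^d)^{-1}$ times the integral of $fg$ over the geodesic ball of radius $r$ about $z_i$. Then use that each $x$ lies in $K(c_dp(x)+O(\eta))$ of these balls.

Write $i\sim j$ if each is a neighbor of the other. Define a symmetric positive semidefinite matrix $B$ and a seminorm by
$$
(Bu)_i=K^{-1}\sum_{j\sim i}(u_i-u_j),\qquad |u|_B^2=\langle u,Bu\rangle_N .
$$

**Lemma A.3.** *For each $u\in\mathbb R^N$ there are a smooth function $\mathcal Iu$ and a nonnegative vector $u^\circ$ with the following properties.*

*(a) $\|\mathcal Iu\|_{L^2}\le C\|u\|_N$, and $\|u-(\mathcal Iu)_z\|_N+r^l\|\nabla^l\mathcal Iu\|_{L^2}\le C_l|u|_B$ for $l\ge1$.*

*(b) $\|u^\circ\|_N\le C|u|_B$, and $|u_i-u_j|\le C(u_i^\circ+u_j^\circ)$ for $j\in\mathcal N_i$.*

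*(c) $\|(I-W-B)u\|_N\le C\eta|u|_B$.*

*Proof.* Let $J(x)=\{j:\|z_j-x\|\le r\min\rho/4\}$. This set has size of order $K$, and its distinct members are mutual neighbors. Normalizing smooth bump functions gives a partition of unity $\psi_j\ge0$ on $\mathcal M$ with $|\nabla^l\psi_j|\le C_lr^{-l}/K$, where $\psi_j$ is supported in $\{x:j\in J(x)\}$.

Set $\mathcal Iu=\sum_ju_j\psi_j$. The first bound in (a) follows from Jensen's inequality. Since $\sum_j\psi_j=1$, the Cauchy–Schwarz inequality gives
$$
|u_i-\mathcal Iu(z_i)|^2\le\frac CK\sum_{j\sim i}(u_i-u_j)^2,\qquad
r^{2l}|\nabla^l\mathcal Iu(x)|^2\le\frac{C_l}{K^2}\sum_{j,k\in J(x)}(u_j-u_k)^2 .
$$
A given pair lies in $J(x)$ for $x$ in a set of volume $O(K/N)$. Summing the first inequality and integrating the second proves (a).

For (b), take $u_i^\circ=|u_i-\mathcal Iu(z_i)|+r\sup_{\mathcal B_i}|\nabla\mathcal Iu|$, and use (a) and (13).

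For (c), the $i$-th entry is $\sum_j(w_{ij}-K^{-1}1_{\{i\sim j\}})(u_i-u_j)$. By Lemmas A.1(b) and A.2, the absolute values of these coefficients have row and column sums $O(\eta)$. Apply (b) and the Schur test. ∎

The drift need not be bounded, so $Af_z$ need not converge. It suffices that it converge after a small correction of $f_z$.

**Lemma A.4.** *Let $L=L_V$. Suppose that for every smooth $f$ there is $h_f\in\mathbb R^N$ with*
$$
r^2\|h_f\|_N+\|A(f_z+r^2h_f)-(Lf)_z\|_N\le o(1)[f]_2+Cr[f]_3, \tag{16}
$$
*where $o(1)$ and $C$ do not depend on $f$. Then the algorithm has limit $L$.*

*Proof.* **Step 1: solving $(I-A)u=g$.** Given $g\in\mathbb R^N$, put $h=(\eta I+B)^{-1}g$, so that $g=\eta h+Bh$. The spectral theorem gives
$$
\|\eta h\|_N\le\|g\|_N,\qquad |h|_B\le\eta^{-1/2}\|g\|_N .
$$
Let $F=\mathcal I(\eta h)$. By the maximum principle and elliptic theory, $f-Lf=F$ has a unique solution, and $\|f\|_{H^{k+2}}\le C_k\|F\|_{H^k}$. Lemma A.3(a) then gives
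$$
[f]_2\le C\|g\|_N,\qquad r[f]_3+\|F_z-\eta h\|_N\le C\sqrt\eta\,\|g\|_N. \tag{17}
$$

Set $\hat u=f_z+r^2h_f+r^2h$. Then $\hat u=f_z+o(\|g\|_N)$, and so $\|\hat u\|_N\le C\|g\|_N$. By (16), (17) and Lemma A.3(c),
$$
(I-A)\hat u=F_z+Bh+o(\|g\|_N)=g+o(\|g\|_N),
$$
uniformly in $g$. Repeating the construction on the residual shows that $I-A$ is onto, hence invertible, with uniformly bounded inverse. Consequently,
$$
(I-A)^{-1}g=f_z+o(\|g\|_N).
$$

**Step 2: compactness.** Let $u=u_N$ be a sequence with $\|u\|_N+\|Au\|_N$ bounded. Apply Step 1 to $g=(I-A)u$, and call the resulting function $f_N$. Then
$$
u=(f_N)_z+o(1),\qquad Au=u-g=(Lf_N)_z-Bh+o(1).
$$
Along a subsequence, $f_N$ converges to some $f$, weakly in $H^2$ and strongly in $L^2$.

For a fixed smooth $\phi$, we have $|\langle Bh,\phi_z\rangle_N|\le|h|_B|\phi_z|_B=O(r/\sqrt\eta)\to0$. Hence (15) and (17) give
$$
\|u-\phi_z\|_N\to\|f-\phi\|_{L^2(\mu)},\qquad \langle Au,\phi_z\rangle_N\to\int(Lf)\phi\,d\mu. \tag{18}
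$$
By (15), inner products between two such sequences also converge to those of their limits.

**Step 3: eigenpairs.** For fixed smooth $\phi$, put $\phi^\sharp=\phi_z+r^2h_\phi$. By (16), $\phi^\sharp=\phi_z+o(1)$ and $A\phi^\sharp=(L\phi)_z+o(1)$. Apply this to the first $k+1$ eigenfunctions of $L^*L$. The min–max principle shows that the eigenvalues of $A'A$ satisfy $\limsup\gamma_{j,N}\le\gamma_j$ for $j\le k$.

Step 2 now applies to orthonormal eigenvectors $u_0,\dots,u_k$. Along a further subsequence of any subsequence, they have orthonormal limits $f_j$, and $\gamma_{j,N}\to\gamma_j^*\le\gamma_j$. Pass to the limit in $\langle Au_j,A\phi^\sharp\rangle_N=\gamma_{j,N}\langle u_j,\phi^\sharp\rangle_N$ to obtain
$$
\int Lf_j\,L\phi\,d\mu=\gamma_j^*\int f_j\phi\,d\mu .
$$
So the $f_j$ are orthonormal eigenfunctions with nondecreasing eigenvalues $\gamma_j^*$. This forces $\gamma_j^*\ge\gamma_j$. The $f_j$ are smooth, and (18) with $\phi=f_j$ gives $\|u_j-(f_j)_z\|_N\to0$. Finally, $f_j(z_i)-f_j(x_i)=O(\delta)$. ∎

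### A.5 Proof of Theorem 5.2

Put $\beta=\delta^2/r^3$. Condition (5) gives $\eta\beta\to0$, although $\beta$ may tend to infinity.

Insert (8) into Lemma A.2(c). The terms containing $\Gamma_{ik}$ and $\Gamma_{ii}$ carry a factor $m_i=O(\eta)$, so they contribute $O(\eta\beta)$ to the drift. Hence $b_i=\hat b_i+o(1)$, where
$$
\hat b_i=\frac1{a(z_i)r^3}\Big(\frac1K\sum_{j\in\mathcal N_i}\Gamma_{ij}t_{ij}-\frac1{K^2}\sum_{j,k\in\mathcal N_i}\Gamma_{jk}t_{ij}\Big).
$$
Fix a smooth $f$ and put $g_i=\hat b_i\cdot\nabla f(z_i)$. We claim that for all $u\in\mathbb R^N$,
$$
|\langle g,u\rangle_N|\le C\beta[f]_2\big(\eta\|u\|_N+|u|_B\big). \tag{19}
$$

Let $\Psi_i=u_i\nabla f(z_i)/a(z_i)\in\mathbb R^{D_0}$ and $\Omega_i=(u_i^\circ+\eta|u_i|)f^*_{2,i}$. By Lemma A.3(b) and $r\le\eta$,
$$
\eta\|\Psi_i\|\le C\Omega_i,\qquad \|\Psi_i-\Psi_j\|\le C(\Omega_i+\Omega_j)\quad(j\in\mathcal N_i).
$$
Using the symmetry of $\Gamma$ in the second sum, we have
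$$
Nr^3\langle g,u\rangle_N=\frac1K\sum_i\sum_{j\in\mathcal N_i}\Gamma_{ij}\Psi_i\cdot t_{ij}
-\frac1{2K^2}\sum_{j,k}\Gamma_{jk}\sum_{i:\,j,k\in\mathcal N_i}\Psi_i\cdot(t_{ij}+t_{ik}).
$$
We show that both terms are $O(\delta^2\sum_i\Omega_i)$.

In the first term, each $i$ has $O(\eta K)$ neighbors that are not mutual, and their total contribution has this order. For mutual neighbors, combine $(i,j)$ with $(j,i)$. Since $t_{ji}=-t_{ij}+O(\eta)$,
$$
\Psi_i\cdot t_{ij}+\Psi_j\cdot t_{ji}=O(\Omega_i+\Omega_j).
$$
Each index occurs in $O(K)$ pairs, which gives the bound.

In the second term, replace $\Psi_i$ by $\Psi_j$. Each index occurs in $O(K^2)$ triples, so this costs $O(\delta^2\sum_i\Omega_i)$. By Lemma A.1(d), the inner sum is then $O(\eta K\|\Psi_j\|)=O(K\Omega_j)$. For each $j$ it is nonempty for only $O(K)$ values of $k$, which again gives the bound.

By the Cauchy–Schwarz inequality, $N^{-1}\sum_i\Omega_i\le C[f]_2(\eta\|u\|_N+|u|_B)$. This proves (19).

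Now define the corrector $h_f=(\eta^2I+B)^{-1}g$. It satisfies $\eta^2\|h_f\|_N^2+|h_f|_B^2=\langle g,h_f\rangle_N$. So (19) gives
$$
\eta\|h_f\|_N+|h_f|_B\le C\beta[f]_2 .
$$
By Lemma A.3(c),
$$
\|(W-I)h_f+g\|_N\le\eta^2\|h_f\|_N+C\eta|h_f|_B\le C\eta\beta[f]_2 .
$$
Also $r^2\|h_f\|_N\le C\eta\beta[f]_2$. Together with (14), these bounds prove (16) for $L_0$, and Lemma A.4 applies.

The clean sample is the case $\delta=s=0$. If $\gamma_\ell<\gamma_{\ell+1}$, the span of $f_1,\dots,f_\ell$ is the same along all subsequences. Hence $\operatorname{dist}(Y,\widetilde Y)\to0$. ∎

### A.6 Proof of Theorem 5.3

By Lemma A.1(a) and (6), $\mathcal N_i$ differs from $\{j:\|x_j-x_i\|\le R_i\}$ in $O(K(\delta/r+\omega))=o(rK)$ elements. Moreover, $t_{ij}$ differs by $O(\delta/r)=o(r)$ from the tangent projection of $(x_j-x_i)/r$ at $x_i$. Applying (6) in tangent coordinates at $x_i$ gives
$$
m_i=\int_{\|t\|\le R_i/r}t\,\big(p(x_i)+r\nabla p(x_i)\cdot t\big)\,dt+o(r)=r\,a(z_i)\nabla\log p(z_i)+o(r).
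$$
Here $\varepsilon_0=o(r)$, so Lemma A.2(a) gives $b_i=V(z_i)+o(1)$. By (14), condition (16) holds with $h_f=0$. ∎

### A.7 Proof of Theorem 6.1

Identify the circle with $\mathbb R/2\pi\mathbb Z$. Primes on functions denote derivatives. Integration by parts gives
$$
(L_V^*L_V-L_0^*L_0)f=-\frac{(kf')'}p,\qquad k=pV^2-\tfrac12(apV)'. \tag{20}
$$
Let $\mathcal F$ be the span of the first three eigenfunctions of $L_0^*L_0$.

Suppose the noisy algorithm has limit $L_V$ and $\operatorname{dist}(Y,\widetilde Y)\to0$ along a subsequence. Then $\mathcal F$ is also spanned by eigenfunctions of $L_V^*L_V$, so it is invariant under (20). In each example it therefore suffices to identify $V$ and to rule out this invariance.

For the uniform density, $\rho=\pi$, $a=\pi^2/3$ and $\mathcal F=\operatorname{span}(1,\cos,\sin)$.

**Part (a).** Put
$$
\varepsilon=cr^{1/3},\qquad q(\tau)=\sin2\tau,\qquad \psi(\tau)=\cos\tau,\qquad G(z)=(2+\cos z)/6 .
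$$
Move $x_i$ along the circle to the solution $z_i$ of
$$
z-\tfrac12\varepsilon r\cos(2z/r)=x_i .
$$
Then give it the third coordinate $\varepsilon rG(z_i)\psi(z_i/r)$. The total displacement is at most $\varepsilon r=cr^{4/3}$. The $z_i$ have density $(1+\varepsilon q(z/r))/2\pi$. We have $\eta=O(\varepsilon)$, $\varepsilon_0=O(\varepsilon^2)$ and $\omega=O(\varepsilon^2)$.

By periodicity, every arc of radius $\pi r$ has probability exactly $r=K/N$ under this density. The third coordinate changes squared distances by $O(\varepsilon^2r^2)$. Arcs in $z$ correspond to arcs in $x$, so their counts obey (6). Hence $\mathcal N_i\cup\{i\}$ lies between the index sets of two arcs about $z_i$ of radii $r(\pi\pm C\varepsilon^2)$.

Write $\tau=z_i/r$. Integration by parts against the arc counts gives, for every fixed smooth $g$,
$$
\frac1K\sum_{j\in\mathcal N_i}g(t_{ij})=\frac1{2\pi}\int_{-\pi}^\pi g(t)\big(1+\varepsilon q(\tau+t)\big)dt+O(\varepsilon^2). \tag{21}
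$$
The error is uniform over functions with bounded $C^1$ norm on $[-2\pi,2\pi]$.

For $2\pi$-periodic $g$, let $\langle g\rangle$ be its mean, and let
$$
\Theta g(\tau)=\frac1{2\pi}\int_{-\pi}^\pi t\,g(\tau+t)\,dt .
$$
For integers $l\ge1$,
$$
\Theta\cos l\tau=(-1)^l\frac{\sin l\tau}{l},\qquad \Theta\sin l\tau=-(-1)^l\frac{\cos l\tau}{l}.
$$
In particular, $\Theta\psi=-\sin\tau$ and $\Theta q=-\frac12\cos2\tau$.

By (21), $m_i=\varepsilon\Theta q+O(\varepsilon^2)$ and $Z'Z=a+\varepsilon q/2+O(\varepsilon^2)$. The first formula of Lemma A.2(b) then gives, for smooth periodic $g$,
$$
\sum_jw_{ij}g(z_j/r)=\langle g\rangle+\varepsilon\big(\langle qg\rangle-\Theta q\,\Theta g/a\big)+O(\varepsilon^2). \tag{22}
$$

With $\psi_j=\psi(z_j/r)$, equation (8) reads
$$
KE_{jk}=\varepsilon^2G(z_i)^2(\psi_j-\psi_i)(\psi_k-\psi_i)+o(r).
$$
Insert this into the second formula of Lemma A.2(b). Using (21), (22), $\langle\psi\rangle=\langle q\psi\rangle=0$ and $\varepsilon^4=o(r)$, we obtain
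$$
\begin{aligned}
b_i&=\frac{\varepsilon^2G(z_i)^2}r\cdot\frac{\Theta\psi+\varepsilon(\Theta(q\psi)-\psi\Theta q)}{a+\varepsilon q/2}\Big(\psi+\frac\varepsilon a\Theta q\,\Theta\psi\Big)+o(1)\\
&=\frac{\varepsilon^2G(z_i)^2}r\,(F_0+\varepsilon F_1)(\tau)+o(1).
\end{aligned}
$$
Since $\psi\,\Theta\psi=-q/2$, the coefficients are
$$
F_0=-\frac q{2a},\qquad
F_1=\frac{\psi\,\Theta(q\psi)-\psi^2\Theta q}a+\frac{q^2/4+(\Theta\psi)^2\Theta q}{a^2}.
$$
Their means are $\langle F_0\rangle=0$ and
$$
\langle F_1\rangle=\frac{1/4+1/8}a+\frac{1/8+1/8}{a^2}.
$$

By (22), one application of $W$ turns $F_0+\varepsilon F_1$ into
$$
\varepsilon\Big(\langle F_1\rangle-\frac1{4a}+\frac{(\Theta q)^2}{2a^2}\Big)+O(\varepsilon^2).
$$
A second application replaces this by its mean, $\varepsilon(2a+5)/(16a^2)$, up to $O(\varepsilon^2)$. The rows of $W$ are probability vectors, $G$ varies by $O(r)$ over a neighborhood, and $\varepsilon^3/r=c^3$. Therefore
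$$
(W^2b)_i=V(z_i)+o(1),\qquad V=\frac{c^3(2a+5)}{16a^2}\,G^2 .
$$

Put $\chi=b+Wb$. Then $\chi_i=O(r^{-1/3})$ and $(W-I)\chi=W^2b-b$. For $(h_f)_i=\chi_if'(z_i)$ we get
$$
((W-I)h_f)_i=(V(z_i)-b_i)f'(z_i)+o(1)f^*_{2,i}.
$$
With (14), this proves (16). So the algorithm has limit $L_V$.

The function $k$ in (20) is a trigonometric polynomial of degree exactly four. Thus (20) maps $\cos$ to a trigonometric polynomial of degree five, and $\mathcal F$ is not invariant.

**Part (b).** Take $p(x)=(1+\theta\cos x)/2\pi$, with $\theta>0$ small enough that $\kappa<\min a$. By (3) and the Borel–Cantelli lemma, Theorem 5.3 applies almost surely. Its vector field gives
$$
k=-c_1\theta\cos x+O(\theta^2)
$$
in $C^1$, with $c_1>0$.

As $\theta\to0$, the coefficients of $L_0^*L_0$ converge smoothly to those of the uniform case. Hence $\gamma_2<\gamma_3$ for small $\theta$, and by elliptic regularity $\mathcal F$ converges to $\operatorname{span}(1,\cos,\sin)$ in $C^2$.

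Suppose $\mathcal F$ were invariant under (20) for a sequence $\theta\to0$. Dividing by $\theta$ and passing to the limit, we would find that $f\mapsto(f'\cos x)'$ preserves $\operatorname{span}(1,\cos,\sin)$. But it maps $\cos x$ to $-\cos2x$. So every sufficiently small $\theta>0$ has the required property. ∎
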